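# Quadratic and Polynomial Metric Elicitation Below the Resolution of the Test Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a test set with $n$ examples per class, every predictive rate is a multiple of $1/n$. Comparisons of such rates cannot determine a linear performance metric to better than order $1/n$ in the worst case. We show that nonlinear metrics can be elicited more precisely, although they have more parameters. For quadratic metrics of rank at least two, the optimal worst-case error is $\Theta(n^{-2})$, already in binary classification. For nondegenerate metrics of degree $d$ on sufficiently many classes, it is $\Theta(n^{-d})$. For a typical metric of any degree $d\ge2$ on $k$ classes, it is $\Theta(n^{-2k})$. Each rate is attained with $O(\log n)$ comparisons, and feedback noise adds only a linear term. We apply the results to group-fair quadratic metrics.

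## 1 Introduction

*How much of a performance metric can be recovered from confusion matrices whose entries are whole numbers?* Consider a doctor who compares two diagnostic models by counting the patients that each one classifies correctly. With a hundred patients per class, no rate can change by less than one percent. It is natural to expect that the doctor's trade-offs can then be learned only to about one percent.

Metric elicitation recovers a metric from comparisons of this kind (Hiranandani et al., 2019a,b). Hiranandani, Mathur, Narasimhan and Koyejo (2020), henceforth HMNK, extended it to quadratic metrics and outlined an extension to polynomials. Their procedure compares real-valued rates inside very small balls. Their user study, however, displays counts out of 100, as does that of Ali et al. (2022). Hiranandani (2022) reports that the search can get stuck on finite samples, and suggests displaying larger counts.

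One way to handle whole numbers is to round each query and treat the rounding as feedback noise of order $1/n$. The bound in HMNK's Theorem 1 then becomes $O(n^{-1/4})$. No analysis of this kind can give an error below order $1/n$. For linear metrics this barrier is real. We show that for nonlinear metrics it is not.

The main idea is as follows. Integer comparisons locate the local slope of a metric between two neighboring Farey fractions. Most gaps between such fractions have length about $n^{-2}$, but those next to simple fractions have length about $1/n$. A linear metric has one slope, which may lie in a long gap. A quadratic metric has a whole lattice of gradients, and we prove that most of them avoid the long gaps. This requires no irrationality assumption on the coefficients. For higher degrees, we replace Farey fractions with the circle method.

Our contributions are these.

- We give an explicit algorithm that elicits a strongly concave quadratic metric to error $O(n^{-2})$ with $O(k^2\log n)$ comparisons.
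- We prove the rate $n^{-2}$ for quadratic metrics of rank at least two, and the rate $n^{-d}$ for nondegenerate metrics of degree $d$. Both are optimal.
- We prove the rate $n^{-2+\varepsilon}$ for every remaining quadratic metric that is not a function of one linear form. Together, these cases cover all of HMNK's fairness metrics with a nontrivial trade-off.
- We show that the optimal rate for a typical nonlinear metric is $n^{-2k}$.

**Paper Organization:** Section 2 sets up the problem, Section 3 describes the procedures, and Section 4 treats fairness. Section 5 states the guarantees. Sections 6 and 7 contain related work and a discussion. The proofs are in the appendices.

**Notations.** We write $|v|$ for the Euclidean norm and $e_i$ for the standard basis vectors. For $v\in\mathbb R^2$, $v^\perp$ is its rotation by a right angle. An integer vector is *primitive* if its entries have greatest common divisor 1. We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y=O(X)$.

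## 2 Background

### 2.1 Metric Elicitation on a Test Set: Problem Setup

There are $k\ge2$ classes. The rate $r_i$ is the fraction of class-$i$ examples that are classified correctly. As in HMNK, queries come from a ball $\mathcal S\subset[0,1]^k$ of feasible rates, of radius $\rho>0$. Its center plays no role here. With $n\ge2$ test examples per class, the rates that can be displayed form the grid
$$G_n=\mathcal S\cap n^{-1}\mathbb Z^k .$$
If the test inputs are distinct, each point of $G_n$ is realized by deterministic predictions.

Let $\mathcal P_d$ be the space of real polynomials in $r$ of degree at most $d$ with no constant term, and let $N=\dim\mathcal P_d$. We equip it with a Euclidean norm on the coefficients. For quadratics we use
$$\phi(r)=\langle a,r\rangle+\tfrac12r^TBr,\qquad \|\phi\|^2=|a|^2+\|B\|_F^2,$$
with $B$ symmetric. A *metric* is a unit vector of $\mathcal P_d$. For a pair $p=(x,y)$, write $\Delta_p\phi=\phi(x)-\phi(y)$.

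**Definition 1 (Grid query).** A query is a pair $p\in G_n\times G_n$. An oracle with metric $\phi$ and noise level $\eta\in[0,1]$ answers 1 if $\Delta_p\phi>\eta$, answers 0 if $\Delta_p\phi<-\eta$, and may answer adversarially otherwise.

This is HMNK's noise model, with $\eta$ in place of their $\epsilon_\Omega$. The oracle judges the counts that it is shown. The error of an estimate $\hat\phi$ is $\|\hat\phi-\phi\|$.

### 2.2 Linear Metrics

Take $k=2$. All the functions $r_1+tr_2$ with $1<t<1+1/n$ rank the grid in the same way: first by $r_1+r_2$, and then by $r_2$. This classical Farey gap is the $1/n$ barrier mentioned above.

### 2.3 Nondegenerate Metrics

A metric is a *ridge* if it is a function of one linear form. Ridges cannot be identified in general, even with real-valued queries. For example, $r_1$ and $r_1-r_1^2/2$ rank all rates identically.

**Definition 2 (Rank).** Let $d\ge2$, and let $F$ be the degree-$d$ part of $\phi\in\mathcal P_d$. We define
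$$\operatorname{rk}\phi=\min_{h_1,\dots,h_{d-2}\in\mathbb R^k\setminus\{0\}}\operatorname{rank}\nabla^2\big(\partial_{h_1}\cdots\partial_{h_{d-2}}F\big),$$
where $\partial_h$ is the derivative in direction $h$. For $d=2$ this is the rank of $B$.

Since the $h_l$ may be taken on the unit sphere, the condition $\operatorname{rk}\phi\ge s$ is open. Our explicit algorithm uses a quantitative condition.

**Assumption 1.** The metric is quadratic, and every $2\times2$ principal submatrix of $B$ is $\preceq-\sigma I$, where $\sigma>0$.

This holds for all strongly concave quadratic metrics, including the Q-mean.

## 3 Elicitation from Integer Counts

### 3.1 Measuring Slopes

Every quadratic satisfies the exact identity
$$\phi(z+v)-\phi(z-v)=2\langle v,\nabla\phi(z)\rangle. \tag{1}$$
So the slope at $z$ can be measured with long vectors $v$, which offer many more integer directions than short ones.

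Let $\bar o\in n^{-1}\mathbb Z^k$ be nearest to the center of $\mathcal S$, and let $M=\lfloor\rho n/10\rfloor$. For classes $i<j$, identify $x\in\mathbb Z^2$ with the rate $\bar o+(x_1e_i+x_2e_j)/n$. When $n\ge\sqrt k/\rho$, this rate lies in $G_n$ for all $\|x\|_\infty\le3M$.

**Slope search at $x$.** List the primitive vectors in the upper half of $[-M,M]^2$ by angle, from $(1,0)$ to $(-1,0)$. The *label* of $v$ is the answer to the query $(x+\tilde v,x-\tilde v)$, where $\tilde v$ is the largest integer multiple of $v$ in $[-M,M]^2$. Query the label of $(1,0)$, and give $(-1,0)$ the opposite label. Bisection finds two neighbors with different labels in $O(\log M)$ queries. Return the one with the smaller sup-norm.

The returned vector $v$ is orthogonal to the gradient up to an error of order $\eta+1/(M|v|)$. We therefore want it to be long.

### 3.2 Eliciting Metric Coefficients

**Jitter the centers.** Moving the center by a random integer vector makes a short $v$ unlikely.

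**Lemma 1 (Jitter).** Let $A\in\mathbb R^{2\times2}$ have least singular value at least $\sigma>0$, and let $t\in\mathbb R^2$. Let $u$ be uniform on $\{-J,\dots,J\}^2$, where $J\ge1$. For all $Q,D>0$,
$$\Pr\big[\exists v\in\mathbb Z^2:\ 0<\|v\|_\infty\le Q,\ |\langle v,Au+t\rangle|\le D\big]\le C_0\Big(1+\frac D\sigma\Big)\frac QJ,$$
where $C_0$ is an absolute constant.

> **Algorithm 1: Jittered Quadratic Metric Elicitation**
>
> **Input:** $\mathcal S$, $n$, and a number of trials $R$. Set $J=\lfloor c_0M\rfloor$ for a small absolute constant $c_0$.
>
> 1. For each $i<j$ and each $\zeta\in\{-1,0,1\}^2$, run $R$ slope searches at centers $x=M\zeta+u$, with independent uniform $u\in\{-J,\dots,J\}^2$. Keep the result $(x,v)$ with the largest $\|v\|_\infty$.
> 2. For each $i<j$, find the bivariate quadratic metric $\hat f_{ij}$ that minimizes $\sum\langle v/|v|,\nabla\hat f_{ij}(x/M)\rangle^2$ over the nine results kept.
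> 3. Combine the $\hat f_{ij}$ as described next, and output the result.

**Combine the planes.** Let $b=\nabla\phi(\bar o)$. Up to a scalar, $\hat f_{ij}$ estimates the restriction of $\phi$ to the plane $(i,j)$. It thus gives estimates of $b_i,b_j,B_{ij},B_{jj}$, each divided by $B_{ii}$. The plane $(1,i)$ supplies $B_{ii}/B_{11}$, so we obtain an estimate of $(b,B)/B_{11}$. We change its sign because $B_{11}<0$, set $a=b-B\bar o$, and normalize.

### 3.3 General Classes of Metrics

Our other results use a procedure that needs only the following property.

**Definition 3 (Separation).** The grid $G_n$ *separates* a class $\mathcal C$ of metrics at resolution $\epsilon$ with margin $\gamma$ if the following holds. Whenever $\phi,\psi\in\mathcal C$ are at distance $\delta\ge\epsilon$, some query $p$ has $\Delta_p\phi\ge\gamma\delta$ and $\Delta_p\psi\le-\gamma\delta$.

The procedure repeatedly picks two distant metrics that are consistent with all answers so far, and asks a query that separates them.

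**Lemma 2.** Under Definition 3, a deterministic procedure elicits every $\phi\in\mathcal C$ to error $\epsilon+2\eta/\gamma$ with $O(\log(2+1/\epsilon))$ queries. The constant depends only on $\gamma$ and $\mathcal P_d$.

The difficulty is to prove separation at resolutions far below $1/n$. For this we construct *near-ties*: pairs of grid points that one metric values almost equally and a second polynomial values quite differently.

## 4 Eliciting Fairness Metrics

Suppose that there are $m\ge2$ groups, with $n$ test examples for each group and class. HMNK's fair cost is
$$\phi^{\rm fair}=(1-\lambda)\Big\langle a,\mathbf 1-\sum_g\tau^g\odot r^g\Big\rangle+\frac\lambda2\sum_{u<v}(r^u-r^v)^TB^{uv}(r^u-r^v).$$
Here $\odot$ is the entrywise product, and the fixed weights satisfy $\sum_g\tau^g=\mathbf 1$. The unknown parameters satisfy $|a|=1$, $B^{uv}\succeq0$ and $\frac12\sum_{u<v}\|B^{uv}\|_F=1$.

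Each group has its own classifier, so the feasible profiles $(r^1,\dots,r^m)$ contain a ball in $\mathbb R^{mk}$. Dropping the constant term of $-\phi^{\rm fair}$ and dividing by its norm $Z$ gives a metric in $mk$ variables. For $0<\lambda<1$ it has three properties.

*It is not a ridge.* Its Hessian is nonzero and annihilates the directions $(s,\dots,s)$, along which the metric is not constant. A quadratic ridge with nonzero Hessian is constant along the kernel of its Hessian.

*Its rank is at least two, with one exception.* The penalty is a sum of positive semidefinite forms, and forms from different pairs of groups are not proportional. So the rank is one only if exactly one $B^{uv}$ is nonzero and that matrix has rank one. Equal opportunity for two groups is such a case.

*Its parameters can be read off.* The linear coefficients, summed over groups, equal $(1-\lambda)a/Z$. The $(u,v)$ block of the Hessian equals $\lambda B^{uv}/Z$. The two normalizations then give $a$, the $B^{uv}$ and $\lambda$. This map is Lipschitz when $\lambda$ is bounded away from 0 and 1.

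## 5 Guarantees

**Theorem 1.** Under Assumption 1, Algorithm 1 asks $O(Rk^2\log n)$ queries. With probability at least $1-2^{-R}$, its output satisfies
$$\|\hat\phi-\phi\|\le(\sigma\rho)^{-C}\,(\eta+n^{-2}),$$
where $C$ is an absolute constant.

The algorithm does not need to know $\sigma$ or $\eta$.

Say that a class $\mathcal C$ is *elicitable at rate* $n^{-\alpha}$ if there is a constant $C$ with the following property. For all $n$ and $\eta$, a deterministic procedure with at most $C\log n$ queries elicits every $\phi\in\mathcal C$ to error $C(\eta+n^{-\alpha})$.

**Theorem 2 (Worst Case).** Let $\mathcal C\subset\mathcal P_d$ be a compact class of metrics.

- **(a)** If $d=2$ and every member has rank at least 2, then $\mathcal C$ is elicitable at rate $n^{-2}$.
- **(b)** If $d=2$ and no member is a ridge, then $\mathcal C$ is elicitable at rate $n^{-\alpha}$ for every $\alpha\in(1,2)$.
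- **(c)** If $d\ge3$ and every member has rank greater than $d2^{d-1}$, then $\mathcal C$ is elicitable at rate $n^{-d}$.

For $k\ge d2^d$, the condition in (c) holds on an open set of metrics of full measure.

**Theorem 3 (Lower Bound).** Let $\mathcal C$ have nonempty interior in the unit sphere of $\mathcal P_d$. There is $c>0$ such that, for all $n$ and $\eta$, every randomized procedure has error at least $c(\eta+n^{-d})$ with probability at least $1/2$ against some oracle with metric in $\mathcal C$. This holds for any number of queries.

So in cases (a) and (c), the minimax error on any compact class with interior is $\Theta(\eta+n^{-d})$. A test set of size $n\asymp\eta^{-1/d}$ is necessary and sufficient to reach the noise floor. The rounding argument would require $n\asymp\eta^{-1}$.

Section 4 and Theorem 2 give the following.

**Corollary 1.** On any compact family of fair metrics with $0<\lambda<1$, the parameters $a$, $B^{uv}$ and $\lambda$ can be elicited to error $O(\eta+n^{-2+\varepsilon})$ with $O(\log n)$ queries, for each $\varepsilon>0$. If the family avoids the rank-one exception, the error is $O(\eta+n^{-2})$.

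The hard metrics in Theorem 3 lie close to polynomials with small integer coefficients. Most metrics can be elicited much more precisely.

**Theorem 4 (Typical Case).** Let $d\ge2$, $k\ge2$ and $\beta\in(0,1)$, and let $\phi$ be uniform on the unit sphere of $\mathcal P_d$. There is a constant $C$ such that the following hold for all large $n$.

- For every $\eta$, some procedure with at most $C\log n$ queries has error at most $C(\eta+n^{-2k})$ with probability at least $1-\beta$.
- Even for $\eta=0$, every procedure has error at least $n^{-2k}/C$ with probability at least $1-\beta$.

The proof also shows that $\mathcal P_d$ induces $\Theta(n^{2k(N-1)})$ strict rankings of $G_n$.

## 6 Related Work

HMNK is the closest work. Its finite-sample corollary concerns the difference between empirical and population rates, which it absorbs into the feedback noise. It does not consider integrality. Later work on active elicitation includes Ge et al. (2024), Wei et al. (2026) and Zilberstein et al. (2026), who treat linear or univariate utilities. We know of no earlier guarantee below the grid spacing for quadratic or polynomial metrics.

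Searching among Farey fractions is classical (Papadimitriou, 1979). Counting rankings by hyperplane arrangements is also standard (Jamieson and Nowak, 2011). Ellenberg and Jain (2019) ask how precisely all distance comparisons determine a configuration of points, and they too find an arithmetic answer. In their problem the points are unknown, whereas here the function is unknown.

Near-ties are related to gaps between values of polynomials. For definite quadratic forms in at least five variables, bounded gaps follow from Götze (2004). This fails in two variables, since sums of two squares have unbounded gaps, and Lemma 1 takes its place. That lemma can be viewed as a discrete relative of the non-divergence estimates of Kleinbock and Margulis (1998).

For $d\ge3$ we use the repulsion method of Bentkus and Götze (1999) and Müller (2008), in the form developed by Rydin Myerson (2018). The method is theirs. We prove the version we need because it must be uniform in real coefficients and lose no factor $n^\varepsilon$. The averaging over coefficients in Theorem 4 is in the spirit of Sarnak (1997). Blomer et al. (2017) study smallest gaps for diagonal binary forms.

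## 7 Discussion

A test set limits the precision of elicitation less than its grid spacing suggests. For nondegenerate metrics on enough classes, each additional degree improves the optimal worst-case error by a factor of $n$.

**Limitations:** The results concern oracles that judge displayed counts. They do not remove sampling error when the oracle responds to population behavior, as in an A/B test. They also assume that the metric is polynomial, up to the noise level. The constants in Theorems 2 and 4 come from compactness, and we do not claim that those procedures are computationally efficient. We report no experiments.

**Future Work:** We do not know whether the loss $n^\varepsilon$ for rank-one quadratics is necessary. We also do not know how many classes the rate $n^{-d}$ requires. Theorem 2 shows that $d2^d$ suffice, and the counting argument in Theorem 4 shows that at least $d/2$ are needed.

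## Appendix A: Jittering

Consider the integer points of a bounded convex set $K\subset\mathbb R^2$. If they are not collinear, Pick's theorem shows that there are at most $6\,\mathrm{area}(K)$ of them. If they are collinear, they form an arithmetic progression with a primitive step. In particular,
$$\text{if }0\in K,\text{ then }K\text{ contains at most }2+6\,\mathrm{area}(K)\text{ primitive vectors.}\tag{2}$$
We also use the bound $\sum_{0<\|v\|_\infty\le Q}1/|v|\le8Q$ for $v\in\mathbb Z^2$.

**Proof of Lemma 1.** We may assume $1\le Q\le J$, since otherwise the claim is trivial. Dividing by the common divisor, we may restrict to primitive $v$. Let $U_v$ be the set of $u\in\{-J,\dots,J\}^2$ with $|\langle v,Au+t\rangle|\le D$. It is cut out by a strip of width at most $2D/(\sigma|v|)$.

If $U_v$ is not collinear, then $|U_v|\lesssim JD/(\sigma|v|)$. These sets have total size $O(JQD/\sigma)$.

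For $L\ge1$, let $n_L$ count the $v$ for which $U_v$ is collinear and has more than $L$ points. The step $h$ of such a progression satisfies
$$\|h\|_\infty\le2J/L,\qquad|\langle v,Ah\rangle|\le2D/L.$$
For fixed $h$, (2) allows $O(1+QD/(L\sigma|h|))$ vectors $v$. Summing over $h$ gives $n_L\lesssim(1+D/\sigma)J^2/L^2$. Also $n_L\lesssim Q^2$. Since $\sum_{L\ge1}\min(x^2,y^2/L^2)\le2xy$, the collinear sets have total size
$$O(Q^2)+\sum_Ln_L\lesssim QJ\sqrt{1+D/\sigma}.$$
Adding the two bounds and dividing by $(2J+1)^2$ proves the lemma. ∎

The next lemma allows $A$ to be singular. It is needed only for Theorem 2(b).

**Lemma 3.** Fix $K\ge1$ and $\varepsilon\in(0,1)$. Let $A$ be a symmetric $2\times2$ matrix with $\|A\|\le K$, and let $w(u)=Au+t$. Suppose that $|w(u)|\le KJ$ and $|A\,w(u)^\perp|\ge J/K$ on $[-J,J]^2$. Then only $o(J^2)$ points $u\in\{-J,\dots,J\}^2$ admit an integer $v$ with $0<|v|\le J^{1-\varepsilon}$ and $|\langle v,w(u)\rangle|\le K$. The bound is uniform in $A$ and $t$.

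*Proof.* Let $J$ be large, and define $U_v$ for primitive $v$ as above, with $D=K$. The hypotheses give $|w(u)|\asymp J$. If $u\in U_v$, then $v$ makes an angle $O(1/J)$ with $\pm w(u)^\perp$, so $|Av|\asymp|v|$. Thus a non-collinear $U_v$ has $O(J/|v|)$ points.

The sets with $|U_v|\le J^{1+\varepsilon/2}/|v|$ have total size $O(J^{2-\varepsilon/2})$. Each remaining set is a progression with a primitive step $h$. Split these sets into $O(\log^3J)$ dyadic classes with $|v|\asymp Q$, $|U_v|\asymp L$ and $|h|\asymp H$. In each class,
$$QL\gtrsim J^{1+\varepsilon/2},\qquad L\gtrsim J^\varepsilon,\qquad LH\lesssim J,\qquad|\langle v,Ah\rangle|\lesssim1/L.$$
It suffices to show that each class covers $O(J^{2-\varepsilon/4})$ points.

Let $s=|\det A|\lesssim1$. Since $|\det(Av,Av')|=s|\det(v,v')|$, the lines $\mathbb RAv$ lie within angle $O(s)$ of each other. Hence the steps lie in a rectangle centered at 0 with sides $O(H)$ and $O(sH+1/(QL))$. By (2), there are $O(1+sH^2)$ steps.

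Suppose that $sH^2\ge1$. Since $|Ah|\gtrsim sH$, (2) shows that each step belongs to $O(1+Q/(LsH))$ vectors $v$. The number of points covered is then
$$\lesssim sH^2L+QH\lesssim J^2/L+QJ\lesssim J^{2-\varepsilon}.$$
Otherwise there are $O(1)$ steps, and we may fix one step $h$.

*Case 1: $|Ah|>J^{\varepsilon/4}/(QL)$.* Let $g$ be a unit vector orthogonal to $Ah$. Each $v/|v|$ is within $O(J^{-\varepsilon/4})$ of $\pm g$. Therefore $|Ag|\gtrsim1$, and every covered point satisfies $|\langle g,w(u)\rangle|\lesssim J^{1-\varepsilon/4}$. This strip contains $O(J^{2-\varepsilon/4})$ points of the square.

*Case 2: $|Ah|\le J^{\varepsilon/4}/(QL)$.* Now $|Ah|=o(1)$. From $|Av|\asymp|v|$ it follows that $v$ is not parallel to $h$, and that $\mu=\langle h^\perp,Ah^\perp\rangle/|h|^4$ satisfies $|\mu|\asymp H^{-2}$. From $|At^\perp|\gtrsim J$ it follows that $|\langle h,t\rangle|\gtrsim HJ$.

To each $v$, attach the integers $q=\langle h^\perp,v\rangle$ and $j=\langle h^\perp,u\rangle$, where $u\in U_v$. Then $0<|q|\lesssim QH$. Expanding in the basis $h,h^\perp$ gives $\langle v,Au\rangle=\mu qj+O(QJ|Ah|/H)$. Hence
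$$|\mu qj+\langle v,t\rangle|\lesssim E:=\frac{J^{1+\varepsilon/4}}{LH},\qquad 1\lesssim E=o(J).$$
For each value of $q$ that occurs, fix one vector $v_q$, with its integer $j_q$. Every other vector with that value is $v_q+\ell h$ for an integer $\ell$ with $0<|\ell|\lesssim Q/H$. Subtraction gives
$$|\mu q(j-j_q)+\ell\langle h,t\rangle|\lesssim E.$$
So $q(j-j_q)$ is nonzero. For fixed $\ell$, it is one of $O(EH^2)$ integers of size $J^{O(1)}$, and each of these has $J^{o(1)}$ divisors $q$. Since $(\ell,q)$ determines $v$, there are at most $J^{o(1)}EQH$ vectors in all. They cover at most $J^{o(1)}LEQH\le J^{2-3\varepsilon/4+o(1)}$ points. ∎

## Appendix B: Proof of Theorem 1

In this appendix, $\lesssim$ and $O(\cdot)$ hide fixed powers of $1/(\sigma\rho)$. This includes powers of $k$, because $k\sigma^2\le\|B\|_F^2\le1$. Put $\epsilon=\eta+n^{-2}$. We may assume that $\epsilon$ is below any fixed power of $\sigma\rho$, since otherwise any output satisfies the theorem.

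Fix $i<j$, and let
$$f(\zeta)=\phi\big(\bar o+\tfrac Mn(\zeta_1e_i+\zeta_2e_j)\big)-\phi(\bar o).$$
Write $\nabla f(\zeta)=A(\zeta+c)$. By Assumption 1, $\|A\|$, $\|A^{-1}\|$ and $|c|$ are all $\lesssim1$.

**One slope search.** Let $g=\nabla f(x/M)$ and $\hat v=v/|v|$. By (1) and $|\tilde v|\ge M/2$, the label 1 implies $\langle\hat v,g\rangle\ge-\eta$, and the label 0 implies $\langle\hat v,g\rangle\le\eta$.

Let $v$ be the returned vector and $v'$ its neighbor with the other label. The triangle $0,v,v'$ contains no other integer point, so $|\det(v,v')|=1$. Also $v+v'$ lies outside $[-M,M]^2$, so $|v'|>M/2$. The angle between neighbors is acute, and its sine is $1/(|v||v'|)$. Hence $|\hat v-\hat v'|\le4/(M|v|)$, and
$$|\langle\hat v,g\rangle|\lesssim\eta+\frac1{M|v|}.\tag{3}$$

We have $Mg=Au+t$, with $t$ independent of the jitter $u$. If $\|v\|_\infty\le Q$, then (3) gives $|\langle v,Au+t\rangle|\lesssim1+\eta MQ$. By Lemma 1, this has probability $\lesssim Q/M+\eta Q^2$, whatever the oracle does.

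Take $Q=\min(M,\eta^{-1/2})/\Lambda$, where $\Lambda\lesssim1$ is large enough to make this probability at most $1/(9k^2)$. With probability at least $1-9\binom k2(9k^2)^{-R}\ge1-2^{-R}$, every result kept has $\|v\|_\infty>Q$. By (3), every such result satisfies
$$|\langle\hat v,\nabla f(x/M)\rangle|\lesssim\eta+M^{-2}+\sqrt\eta/M\lesssim\epsilon.$$

**One plane.** Since $f/\|f\|$ is a candidate in line 2, the minimizer $\hat f$ satisfies the same bound. Thus the quadratic polynomial $\det(\nabla f,\nabla\hat f)$ is $O(\epsilon)$ at the nine points $x/M$.

A bivariate quadratic is determined by its values on $\{-1,0,1\}^2$. If $c_0$ is small, the evaluation map keeps a bounded left inverse when each node moves by at most $c_0$ per coordinate. So all coefficients of $\det(\nabla f,\nabla\hat f)$ are $O(\epsilon)$.

Write $\nabla\hat f(\zeta)=A(E\zeta+\hat c)$. Then $\det(\zeta+c,E\zeta+\hat c)$ has coefficients $O(\epsilon)$. Its quadratic part is
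$$E_{21}\zeta_1^2+(E_{22}-E_{11})\zeta_1\zeta_2-E_{12}\zeta_2^2,$$
so $E=\lambda I+O(\epsilon)$ for some $\lambda$. Its linear part is then $\det(\zeta,\hat c-\lambda c)$ up to $O(\epsilon)$, so $\hat c=\lambda c+O(\epsilon)$. Therefore $\hat f=\lambda f+O(\epsilon)$, and $\|\hat f\|=1$ gives $|\lambda|\asymp1$.

**All planes.** Since $|B_{ii}|\ge\sigma$, each ratio used in line 3 is $O(1)$ and is estimated to within $O(\epsilon)$. Multiplying two such ratios, converting $b$ to $a$, and normalizing all preserve this bound. The algorithm runs $9\binom k2R$ slope searches, which gives the query count. ∎

## Appendix C: Identifiability

From here on, implied constants may depend on $k$, $d$, $\mathcal S$ and the fixed polynomials and neighborhoods under discussion. They never depend on $n$.

Call a nonzero $\phi\in\mathcal P_d$ *rigid* if, for every $\chi\in\mathcal P_d\setminus\mathbb R\phi$, the gradients $\nabla\phi$ and $\nabla\chi$ are linearly independent somewhere. Since they are polynomial, they are then independent at some interior point of $\mathcal S$.

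A *tie* of $\phi$ is a pair $p$ of distinct interior points of $\mathcal S$ such that $\Delta_p\phi=0$ and $\nabla\phi\neq0$ at both points. Where two gradients are independent, the map $(\phi,\chi)$ is locally open. Hence
$$\text{if }\phi\text{ is rigid and }\chi\notin\mathbb R\phi,\text{ then some tie }p\text{ of }\phi\text{ has }\Delta_p\chi<0.\tag{4}$$

**Lemma 4.** The metrics in cases (a)–(c) of Theorem 2 are rigid. So is almost every element of $\mathcal P_d$.

*Proof.* We first give a criterion. Suppose that $\deg\phi=d$, that $\nabla\phi(x_0)\ne0$, and that $P=\phi-\phi(x_0)$ is irreducible over $\mathbb R$. Say $\partial_1\phi(x_0)\ne0$. If $\nabla\phi$ and $\nabla\chi$ are dependent everywhere, then $R=\chi-\chi(x_0)$ vanishes on $\{P=0\}$ near $x_0$. That set is a graph over an open set in the variables $r_2,\dots,r_k$.

If $P$ did not divide $R$, Gauss's lemma would give a nonzero polynomial in $r_2,\dots,r_k$ in the ideal $(P,R)$. It would vanish on an open set, which is impossible. So $P$ divides $R$, and comparing degrees gives $\chi\in\mathbb R\phi$. Thus $\phi$ is rigid.

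*Cases (a) and (b).* In both cases $\phi$ is not a ridge. A quadratic has at most one critical value, so we can choose $x_0$ with a noncritical value. Suppose that $P$ is a product of two affine functions. Their linear parts are not parallel, since $\phi$ is not a ridge. So they have a common zero, which is a critical point with value $\phi(x_0)$. This is a contradiction.

*Case (c).* It suffices to show that the leading form $F$ is irreducible. Suppose that $F=F_1F_2$, with both factors nonconstant forms. For $I\subset\{1,\dots,d-2\}$, write $\partial_I=\prod_{l\in I}\partial_{h_l}$. Choose nonzero $h_1,\dots,h_{d-2}$ in turn so that $\partial_IF_i=0$ whenever $|I|=\deg F_i$. This imposes at most $2^{d-2}<k$ linear conditions on each $h_l$.

By the Leibniz rule, $\partial_{h_1}\cdots\partial_{h_{d-2}}F$ is then a sum of at most $2^{d-2}$ products of two linear forms. Its rank is at most $2^{d-1}$, a contradiction.

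*Almost every polynomial.* Rigidity says that the linear map $\chi\mapsto\nabla\phi\wedge\nabla\chi$ has the largest possible rank, $N-1$. By the criterion, this holds for $r_1+r_2^d$. It therefore holds outside a proper algebraic subset. ∎

We also verify the last sentence of Theorem 2. Let $s=d2^{d-1}\le k/2$. For fixed nonzero $h_l$, the linear map $F\mapsto\nabla^2(\partial_{h_1}\cdots\partial_{h_{d-2}}F)$ is onto the symmetric matrices. Matrices of rank at most $s$ have codimension $\binom{k-s+1}2>k^2/8\ge dk$. The unit vectors $h_l$ have only $(d-2)(k-1)$ parameters. So the semialgebraic set $\{\operatorname{rk}\phi\le s\}$ has positive codimension.

## Appendix D: Near-Ties

**Proposition 1.** Let $\phi$ satisfy one of the conditions of Theorem 2, let $n^{-\alpha}$ be the corresponding rate, and let $\chi\in\mathcal P_d\setminus\mathbb R\phi$. There is $c>0$ with the following property. Suppose that
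$$f_j\to\phi\text{ in }\mathcal P_d,\qquad n_j\to\infty,\qquad\omega_j\to0,\qquad\omega_jn_j^\alpha\to\infty.$$
Then for all large $j$, some pair $p$ in $G_{n_j}$ has $|\Delta_pf_j|\le\omega_j$ and $|\Delta_p\chi|\ge c$.

We omit the index $j$ in the proof.

### D.1 Quadratic metrics

By Lemma 4, $\nabla\phi$ and $\nabla\chi$ are independent at some interior point $z_0$. Choose an integer $k\times2$ matrix $W$ such that $W^T\nabla\phi(z_0)$ and $W^T\nabla\chi(z_0)$ are independent, and such that the following holds.

- If $\operatorname{rank}B\ge2$, then $W^TBW$ is invertible.
- If $B=\pm bb^T$, then $W^Tb$ and $W^T\nabla\phi(z_0)$ are independent.

Each requirement is the nonvanishing of a nonzero polynomial in $W$, so such a matrix exists. In the rank-one case this uses that $\phi$ is not a ridge.

Let $z_n$ be a grid point nearest to $z_0$, and let $J=\lfloor c_1n\rfloor$ for a small constant $c_1$. Put
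$$z(u)=z_n+Wu/n,\qquad w(u)=nW^T\nabla f(z(u))=Au+t,$$
where $A=W^T(\nabla^2f)W$. For large $j$ and all $u,v\in[-J,J]^2$, the points $z(u)\pm Wv/n$ lie in $\mathcal S$, we have $|w(u)|\lesssim J$, and
$$|\langle v,W^T\nabla f(z(u))\rangle|+|\langle v,W^T\nabla\chi(z(u))\rangle|\gtrsim|v|.\tag{5}$$

The $(J+1)^2$ numbers $\langle v,w(u)\rangle$ with $v\in\{0,\dots,J\}^2$ lie in an interval of length $O(J^2)$. By the pigeonhole principle, each $u$ has an integer $v$ with $0<\|v\|_\infty\le J$ and $|\langle v,w(u)\rangle|\lesssim1$.

If $\operatorname{rank}B\ge2$, apply Lemma 1 with $Q$ a small constant multiple of $J$. It gives an integer $u$ for which this $v$ must satisfy $|v|\gtrsim J$.

If $\operatorname{rank}B=1$, our choice of $W$ gives $|A\,w(u)^\perp|\gtrsim J$. Lemma 3 with $\varepsilon=2-\alpha$ gives an integer $u$ for which $|v|>J^{1-\varepsilon}$. Replace $v$ by its largest integer multiple in $[-J,J]^2$.

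In both cases $|v|\gtrsim J$ and $|\langle v,w(u)\rangle|\lesssim n^{2-\alpha}$. Let $p$ be the pair $z(u)\pm Wv/n$. By (1), $|\Delta_pf|\lesssim n^{-\alpha}=o(\omega)$. By (1) and (5), $|\Delta_p\chi|\gtrsim1$. ∎

### D.2 Higher degrees

Write $\mathrm e(t)=\exp(2\pi it)$. Let $F$ be the degree-$d$ part of $f$, and set
$$s=d2^{d-1}+1,\qquad s'=s-\tfrac12,\qquad\kappa=s'/2^{d-1}>d.$$

**Step 1: a Weyl bound.** There is a constant $c_1>0$ such that the following holds for large $j$. Let $U\ge1$ be an integer, and let $0<|\beta|U^{d-1}\le c_1$. Let $E\subset\mathbb Z^k$ be a box with at most $U$ points per side, and let $R$ be any real polynomial of degree less than $d$. Then
$$\Big|\sum_{x\in E}\mathrm e(\beta F(x)+R(x))\Big|\lesssim U^kT^{-\kappa},\qquad T=|\beta|U^d.\tag{6}$$

To prove this, call the sum $\Sigma$, and put $\Gamma(h)=\nabla\partial_{h_1}\cdots\partial_{h_{d-1}}F\in\mathbb R^k$. After $d-1$ rounds of Weyl differencing with shifts $h_l$, the phase is $\beta\langle\Gamma(h),x\rangle$ plus a constant. For small $c_1$ we have $|\beta\Gamma_i(h)|\le1/2$ whenever all $\|h_l\|_\infty<U$. Summing the resulting geometric series gives
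$$|U^{-k}\Sigma|^{2^{d-1}}\lesssim U^{-k(d-1)}\sum_{\|h_l\|_\infty<U}\ \prod_{i=1}^k\frac1{1+T|\Gamma_i(h/U)|}.$$
Since $T\le c_1U$, moving $h/U$ by $O(1/U)$ changes each factor by a bounded ratio. So the right side is
$$\lesssim\int_{[-1,1]^{k(d-1)}}\prod_i(1+T|\Gamma_i(\xi)|)^{-1}\,d\xi.$$

Fix nonzero $\xi_1,\dots,\xi_{d-2}$, and let $\varpi=\prod_{l\le d-2}|\xi_l|$. Then $\Gamma(\xi)=\varpi H\xi_{d-1}$ for a bounded matrix $H$. By the rank condition and compactness, $H$ has an $s\times s$ minor of absolute value $\gtrsim1$.

Keep only the factors belonging to the rows of this minor, and change variables in its columns. Using $(1+y)^{-1}\le y^{-s'/s}$, the integral over $\xi_{d-1}$ is $\lesssim(T\varpi)^{-s'}$. Finally, $\varpi^{-s'}$ is integrable because $s'<k$. This proves (6).

**Step 2: repulsion.** Fix a cube $I\subset\mathcal S$, and let $S(\tau)$ be the average of $\mathrm e(\tau f(x))$ over $x\in I\cap G_n$. We claim that, with $\theta=|\tau-\tau'|>0$,
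$$|S(\tau)S(\tau')|\lesssim\min\{\theta,(n^d/\theta)^{1/(d-1)}\}^{-\kappa}.\tag{7}$$
This is trivial if $\theta>c_1n^d$. Otherwise, expand $S(\tau)\overline{S(\tau')}$ as an average over pairs $x/n$ and $(x+z)/n$. For fixed $z$, the vector $x$ ranges over an integer box. The phase is $\beta F(x)$ plus terms of lower degree, where $\beta=(\tau-\tau')/n^d$.

Split this box into $O((n/U)^k)$ boxes with at most $U$ points per side, where
$$U=\min\{n,\lfloor(c_1/|\beta|)^{1/(d-1)}\rfloor\}.$$
Then $|\beta|U^d\gtrsim\min\{\theta,(n^d/\theta)^{1/(d-1)}\}$, so (6) gives (7).

**Step 3: the tail.** For $\lambda\ge1$, consider the set of $\tau\in[-n^d,n^d]$ with $|S(\tau)|^2\ge\lambda^{-\kappa}$. By (7), any two of its points are at distance at most $C\lambda$ or at least $n^d/(C\lambda)^{d-1}$.

Cover $[-n^d,n^d]$ by $O(\lambda^{d-1})$ intervals shorter than the second distance. Each meets the set in diameter at most $C\lambda$. So the set has measure $O(\lambda^d)$.

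Now let $A\ge1$. Taking $\tau'=0$ in (7) gives $|S(\tau)|\lesssim A^{-\kappa}$ for $A\le|\tau|\le n^d/A^{d-1}$. Integrating over level sets,
$$\int_{A\le|\tau|\le n^d/A^{d-1}}|S(\tau)|^2\,d\tau\lesssim\int_0^{O(A^{-2\kappa})}y^{-d/\kappa}\,dy\lesssim A^{-2(\kappa-d)}.\tag{8}$$

**Step 4: the main term.** By (4), $\phi$ has a tie $(x_0,y_0)$ with $\chi(x_0)\ne\chi(y_0)$. Take small cubes $I_1$ and $I_2$ centered at these points. We choose them so that $|\chi(x)-\chi(y)|\ge c$ on $I_1\times I_2$, and so that some partial derivative of $\phi$ is bounded away from zero on each cube.

The value of $\phi$ at a uniform point of $I_i$ has a bounded density $q_i$, which is bounded below near $\phi(x_0)$. Hence $\int q_1q_2>0$. The corresponding sums $S_i(\tau)$ are Riemann sums, so they converge pointwise to $\int q_i(t)\mathrm e(\tau t)\,dt$.

We use Selberg's minorant
$$K(t)=\frac{\sin^2\pi t}{\pi^2t^2(1-t^2)}=\int_{-1}^1\hat K(\xi)\mathrm e(t\xi)\,d\xi,\qquad\hat K(\xi)=1-|\xi|+\frac{\sin2\pi|\xi|}{2\pi}.$$
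It satisfies $K(t)\le0$ for $|t|\ge1$. Averaging over grid pairs $p\in I_1\times I_2$ gives
$$\operatorname*{avg}_p\ \frac1\omega K\Big(\frac{\Delta_pf}\omega\Big)=\int_{|\tau|\le1/\omega}\hat K(\omega\tau)S_1(\tau)\overline{S_2(\tau)}\,d\tau.$$
Fix $A$. For large $j$ we have $A\le1/\omega\le n^d/A^{d-1}$. By (8) and Cauchy–Schwarz, the range $|\tau|\ge A$ contributes $O(A^{-2(\kappa-d)})$. On $|\tau|\le A$, bounded convergence applies.

Letting $j\to\infty$ and then $A\to\infty$, Plancherel's theorem shows that the average tends to $\int q_1q_2>0$. So for large $j$ some pair has $K(\Delta_pf/\omega)>0$, and hence $|\Delta_pf|<\omega$. ∎

## Appendix E: Worst-Case Guarantees

**Proof of Lemma 2.** Choose $L$ such that $|\Delta_p\chi|\le L\|\chi\|$ for all pairs $p$ in $[0,1]^k$. Let $V$ be the set of members of $\mathcal C$ that could have produced all answers so far. It always contains the true metric.

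While $\operatorname{diam}V>\epsilon+2\eta/\gamma$, choose $\phi,\psi\in V$ whose distance $\delta$ exceeds both $\epsilon+2\eta/\gamma$ and $\frac12\operatorname{diam}V$. Ask their separating query. Since $\gamma\delta/2>\eta$, the answer removes from $V$ the whole ball of radius $\gamma\delta/(2L)$ around one of the two.

While $\operatorname{diam}V\in(D/2,D]$, the removed centers are at least $\gamma D/(8L)$ apart and lie in a set of diameter at most $D$. There are at most $(1+16L/\gamma)^N$ of them. So the diameter halves after a bounded number of queries. At the end, output any member of $V$. ∎

**Proof of Theorem 2.** By Lemma 2, it suffices to find $\gamma>0$ such that every $G_n$ separates $\mathcal C$ at resolution $n^{-\alpha}/\gamma$ with margin $\gamma$.

Suppose that there is no such $\gamma$. Then there are $\gamma_j\to0$, integers $n_j$, and metrics $\phi_j,\psi_j\in\mathcal C$ at distance $\delta_j\ge n_j^{-\alpha}/\gamma_j$ that no query separates with margin $\gamma_j$. Since $\delta_j\le2$, we have $n_j\to\infty$. Passing to a subsequence, assume that
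$$\phi_j\to\phi,\qquad\psi_j\to\psi,\qquad\chi_j:=(\psi_j-\phi_j)/\delta_j\to\chi.$$

If $\psi=-\phi$, take any interior pair with $\Delta_p\phi>0$ and round it to the grid. It separates $\phi_j$ from $\psi_j$ with a fixed margin, a contradiction.

Otherwise $|\langle\chi,\phi\rangle|=\|\phi-\psi\|/2<1$, so $\chi\notin\mathbb R\phi$. Apply Proposition 1 with
$$f_j=\phi_j+\gamma_j^{1/2}\delta_j\chi_j,\qquad\omega_j=\gamma_j^{3/4}\delta_j.$$
This is allowed because $\omega_jn_j^\alpha\ge\gamma_j^{-1/4}\to\infty$. Reversing the pair if necessary, we obtain $p$ with $|\Delta_pf_j|\le\omega_j$ and $\Delta_p\chi_j\le-c/2$. Therefore
$$\Delta_p\phi_j\ge\big(\tfrac c2\gamma_j^{1/2}-\gamma_j^{3/4}\big)\delta_j,\qquad\Delta_p\psi_j\le-\big(\tfrac c2(1-\gamma_j^{1/2})-\gamma_j^{3/4}\big)\delta_j.$$
Both brackets exceed $\gamma_j$ for large $j$, a contradiction. ∎

**Proof of Theorem 3.** Choose $P\in\mathcal P_d$ with integer coefficients such that $P/\|P\|$ is interior to $\mathcal C$. Choose a small nonzero $\chi\perp P$, so that $|\Delta_p\chi|\le1$ for all pairs and
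$$\phi_t=\frac{P+t\chi}{\|P+t\chi\|}\in\mathcal C\quad\text{for }0\le t\le1.$$
Then $\|\phi_t-\phi_{t'}\|\asymp|t-t'|$.

Every query has $\Delta_pP\in n^{-d}\mathbb Z$. For $0<t<n^{-d}$, the sign of $\Delta_p\phi_t$ is thus the sign of $\Delta_pP$ if that is nonzero, and the sign of $\Delta_p\chi$ otherwise. So all these metrics admit the same answers.

Likewise, for a small constant $c'$ we have $|\Delta_p\phi_{c'\eta}-\Delta_p\phi_0|\le\eta$ for all $p$. Noise-free answers for $\phi_0$ are then valid answers for $\phi_{c'\eta}$.

Hence two metrics at distance $\gtrsim\eta+n^{-d}$ admit identical answers. No output is within less than half that distance of both. ∎

## Appendix F: Typical Metrics

Let $\phi$ be a standard Gaussian vector in $\mathcal P_d$, so that $\bar\phi=\phi/\|\phi\|$ is uniform on the sphere.

**Lemma 5.** Let $p_0$ be a tie of $\phi_0\in\mathcal P_d$, and let $O$ be a sufficiently small open cube around $p_0$. There are a neighborhood $\mathcal U$ of $\phi_0$ and $\omega_0>0$ such that the following holds for each $T\ge1$. Outside an event of probability $O(1/T)+o(1)$, if $\phi\in\mathcal U$, then for every $\omega\in[Tn^{-2k},\omega_0]$ some query $p\in O$ has $\omega<\Delta_p\phi\le4\omega$.

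*Proof.* For $p=(x,y)$, put $v=x-y$ and $z=(x+y)/2$. Since $O$ is small, its vectors $v$ have length $\asymp1$ and make acute angles with each other. Let $P_n$ be the set of queries in $O$ for which $nv$ is primitive. Define
$$\nu_\omega=\omega^{-1}\mathbf 1_{(\omega,2\omega]},\qquad X_\omega=n^{-2k}\sum_{p\in P_n}\nu_\omega(\Delta_p\phi),\qquad h=n^{-1/4}.$$

*Coarse scales.* Choose $\mathcal U$ and $\omega_0$ small, and let $\phi\in\mathcal U$ and $h\le\omega\le2\omega_0$. By the implicit function theorem, the set $\{p\in O:\omega<\Delta_p\phi\le2\omega\}$ contains $\gtrsim\omega^{1-2k}$ disjoint cubes of side $\asymp\omega$.

By Möbius inversion, a cube of side $\ell$ in $[-n,n]^k\setminus\{0\}$ contains $\ell^k/\zeta(k)+O(\ell^{k-1}\log n+n)$ primitive vectors. Apply this for each fixed $x$, with $\ell\asymp\omega n\ge n^{3/4}$. Each of our cubes then contains $\gtrsim(\omega n)^{2k}$ members of $P_n$. So for large $n$,
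$$X_\omega\gtrsim1\qquad(\phi\in\mathcal U,\ h\le\omega\le2\omega_0).\tag{9}$$

*Angles between queries.* Regard $\Delta_p$ as a linear functional on $\mathcal P_d$. Its norm is $\asymp1$. Let $\theta$ be the distance from $\Delta_{p'}$ to the line $\mathbb R\Delta_p$. We claim that
$$\theta\gtrsim|z-z'|+\angle(v,v').\tag{10}$$
By (1), the restriction of $\Delta_p$ to quadratics is represented by $(v,\operatorname{sym}(vz^T))$, where $\operatorname{sym}$ denotes the symmetric part. If $\|\Delta_{p'}-\lambda\Delta_p\|=\theta$, the first component gives $|v'-\lambda v|\lesssim\theta$. The second then gives $\|\operatorname{sym}(v'(z'-z)^T)\|_F\lesssim\theta$. This norm is at least $|v'||z'-z|/\sqrt2$, which proves (10).

*Fine scales.* Let $\omega<h$ and $\nu=\nu_\omega-\nu_h$. For distinct $p,p'\in P_n$, primitivity and (10) give $\theta>0$. The Gaussian vector $(\Delta_p\phi,\Delta_{p'}\phi)$ has a bounded covariance matrix with determinant $\asymp\theta^2$. Its density therefore varies by $O(\theta^{-1}\min(1,h^2/\theta^2))$ on $[0,2h]^2$. Since $\int\nu=0$ and $\int|\nu|\le2$,
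$$\big|\mathbb E\,\nu(\Delta_p\phi)\nu(\Delta_{p'}\phi)\big|\lesssim\min\{\theta^{-1},h^{1/2}\theta^{-3/2}\}.$$
We fix $p$ and sum these expectations over $p'\in P_n$.

- The term $p'=p$ is $\mathbb E\,\nu(\Delta_p\phi)^2\lesssim1/\omega$.
- The terms with $z'\ne z$ contribute $\lesssim n^kh^{1/2}\sum_{z'}|z-z'|^{-3/2}\lesssim n^{2k}h^{1/2}$. Here $z'$ ranges over a bounded part of $(2n)^{-1}\mathbb Z^k$, and $3/2<k$.
- If $z'=z$ and $v'\ne v$, primitivity gives $\angle(v,v')\gtrsim n^{-2}$. Only $O(n^{(k+1)/2})$ vectors $v'$ have angle at most $n^{-1/2}$. So these terms contribute $\lesssim n^{(k+5)/2}+n^{k+1/2}\lesssim n^{2k-1/2}$.

Summing over $p$ gives
$$\mathbb E(X_\omega-X_h)^2\lesssim\frac1{\omega n^{2k}}+n^{-1/8}.$$
By (9) and Chebyshev's inequality, the same bound holds for $\Pr[\phi\in\mathcal U,\ X_\omega=0]$. A union bound over the scales $\omega=2^iTn^{-2k}<h$, $i\ge0$, gives a total probability $O(1/T+n^{-1/8}\log n)$. The larger scales are covered by (9). For general $\omega$, use the scale in $[\omega,2\omega)$. ∎

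**Proof of Theorem 4.** Fix a rigid $\phi_0$. We consider $\phi$ in a small neighborhood $\mathcal U$ of $\phi_0$, and a metric $\psi$ at distance $\delta>0$ from $\bar\phi$.

There is $c_1>0$ such that, if $\|\psi+\bar\phi\|\le c_1$, a fixed interior pair with $\Delta_p\phi_0>0$ separates $\bar\phi$ from $\psi$ with a constant margin after rounding to the grid.

Otherwise, $\chi=(\psi-\bar\phi)/\delta$ satisfies $|\langle\chi,\bar\phi\rangle|=\delta/2\le\sqrt{1-c_1^2/4}$. For small $\mathcal U$, it thus lies in a fixed compact set of unit vectors disjoint from $\mathbb R\phi_0$. By (4) and compactness, there are $c>0$ and finitely many small cubes around ties of $\phi_0$ such that each such $\chi$ has $\Delta_p\chi\le-c$ throughout one of the cubes.

Apply Lemma 5 to all these cubes, shrinking $\mathcal U$ as needed. Suppose that $\phi\in\mathcal U$ avoids the exceptional events. Take $\omega=c_2\delta$ for a small constant $c_2$. If $\delta\ge Tn^{-2k}/c_2$, we obtain a query with
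$$\Delta_p\bar\phi\ge\frac{c_2\delta}{\|\phi\|},\qquad\Delta_p\psi\le\Big(\frac{4c_2}{\|\phi\|}-c\Big)\delta\le-\frac{c\delta}2.$$

By Lemma 4, finitely many such neighborhoods $\mathcal U$ cover Gaussian measure at least $1-\beta/2$. Choose $T$ large and then $n$ large, so that the exceptional events have total probability at most $\beta/2$. The normalizations of the remaining polynomials in these neighborhoods form a class $\mathcal C_n$ of measure at least $1-\beta$. The grid separates $\mathcal C_n$ at resolution $O(n^{-2k})$, with a margin independent of $n$. Lemma 2 gives the upper bound.

For the lower bound, the hyperplanes $\{\Delta_p\phi=0\}$, of which there are at most $(n+1)^{2k}$, cut the unit sphere into $O(n^{2k(N-1)})$ open cells. Fix the randomness of a procedure. With noise-free answers, it has one output per cell. So its error is at most $\epsilon$ with probability $O((\epsilon n^{2k})^{N-1})$. This is at most $\beta$ for $\epsilon=n^{-2k}/C$ and large $C$.

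Finally, these cells correspond to the strict rankings of $G_n$. Each cell meets $\mathcal C_n$ in a set of diameter $O(n^{-2k})$, so their number is also $\gtrsim n^{2k(N-1)}$. ∎
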